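\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\X}{\mathbf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Gh}{\widehat{\mathcal{G}}}
\newcommand{\eps}{\boldsymbol{\epsilon}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\crit}{\mathrm{Crit}}
\newcommand{\MSEP}{\mathrm{MSEP}}
\newcommand{\nei}{\mathrm{ne}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{prte}[thrm]{Proposition}
\newtheorem{lemma}[thrm]{Lemma}

\title{Short proofs for graph selection with GGMselect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The procedure GGMselect of Giraud, Huet and Verzelen estimates the graph of a Gaussian graphical model by minimizing a penalized criterion over a data-driven family of graphs. We give a short and self-contained proof of its non-asymptotic oracle inequality. The proof rests on a two-sided bound for the criterion and on the exact law of the loss of a least-squares estimator. It uses no singular value estimate for random matrices and no bound on high moments of the loss. The condition on the degree is weaker than the original one, and the residual term is smaller. The same two-sided bound leads to a short proof of the consistency of the procedure.
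\end{abstract}

\section{Introduction}

Gaussian graphical models describe the conditional dependences between many variables, such as gene expression levels, which are often observed on few individuals. Different algorithms, or different tunings of one algorithm, return different graphs from the same sample. One of these graphs must then be chosen, and there are usually too few observations to set some aside for this purpose.

Formally, $X=(X_1,\dots,X_p)$ is a centered Gaussian vector with invertible covariance $\Sigma$. Two nodes are adjacent in the graph $G_\Sigma$ when the corresponding variables are dependent given all the others. From $n$ independent copies of $X$, the procedure GGMselect of Giraud, Huet and Verzelen~\cite{GHV} builds a family $\Gh$ of graphs and minimizes over $\Gh$ a criterion due to Giraud~\cite{G08}. The main result of~\cite{GHV} is an oracle inequality: however $\Gh$ depends on the data, the prediction risk of the selected graph is within a factor of order $\log p$ of the best risk in $\Gh$, up to small additional terms. A second theorem gives conditions for the exact recovery of $G_\Sigma$.

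Three lines of work are relevant to these results. The first concerns regression on a fixed design. Baraud, Giraud and Huet~\cite{BGH09} introduced the penalty used here and bounded the empirical loss of the selected estimator; in~\cite{BGH14} they treat data-driven families. The second transfers such bounds to a random design. In~\cite{G08} and~\cite{GHV}, the empirical and population norms are compared uniformly over a union of subspaces, by means of Gaussian concentration and bounds on extreme singular values. The event where this comparison fails is handled in~\cite{G08} by truncating the estimator. In~\cite{GHV} it is handled with moments of the loss of order proportional to $n$, whose control is taken from Verzelen~\cite{V10}. The third line exploits the exact distributions available for a Gaussian design. The law of the prediction loss goes back to Breiman and Freedman~\cite{BF}, and Leeb~\cite{Leeb} combines it with a union bound to study generalized cross-validation. Verzelen~\cite{V10} uses $\chi^2$ decompositions to obtain oracle inequalities for fixed collections of models, under other conditions on the penalty and the dimensions.

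In this paper we prove the oracle inequality without passing through the empirical loss. The argument has two ingredients.
\begin{itemize}
\item[(i)] After centering, the criterion lies between two positive multiples of an empirical bias plus the penalty term, up to an error whose expectation is fixed by the definition of the penalty. This one inequality treats both the selected graph and its competitor.
\item[(ii)] The same definition also controls the variance part of the \emph{population} loss. That part is a ratio of $\chi^2$ variables, and size-biasing its denominator gives exactly the number of degrees of freedom used in the penalty.
\end{itemize}
It then suffices to bound three scalar variables per neighborhood, up to a large constant factor. These crude bounds fail so rarely that the Cauchy--Schwarz inequality disposes of the exceptional event.

Some of the devices are borrowed. The splitting of the noise behind (i) is that of~\cite{BGH09}, and two-sided control of a criterion is a familiar strategy, see e.g.~\cite{AM}. The law used in (ii) is that of~\cite{BF,Leeb}. For consistency, we keep from~\cite{GHV} the separation of overfitting from underfitting, and the idea of bounding the increments of the penalty by a monotonicity argument. A change of variables replaces the three auxiliary lemmas used there for this bound. We prove all of these facts, and no result of the cited papers is assumed.

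Section~\ref{sec:proc} recalls the procedure and Section~\ref{sec:res} states the results. The proofs are in Section~\ref{sec:proofs}, which ends with those of the lemmas.

\medskip\noindent
\textit{Notations.} The observations are the rows of the $n\times p$ matrix $\X$. We set $\Gamma=\{1,\dots,p\}$. A subscript $a$, $S$ or $-a$ selects the coordinates, or columns, indexed by $a$, by $S$ or by $\Gamma\setminus\{a\}$. The neighborhood of $a$ in a graph $G$ is $\nei_G(a)$, its size is $d_a(G)$, and $\deg(G)=\max_a d_a(G)$. The norm $\|\cdot\|$ is the unnormalized Euclidean or Frobenius norm. The letter $L$ stands for universal constants and $L(K)$ for constants depending only on $K$; their values may change between occurrences.

\section{Estimation procedure}\label{sec:proc}

\subsection{Selection procedure}

Let $\theta$ be the $p\times p$ matrix with zero diagonal whose columns satisfy $\E[X_a|X_{-a}]=X\theta_a$, and let $\sigma_a^2=\var(X_a|X_{-a})$. Then
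\[
\X_a=\X\theta_a+\eps_a,\qquad \eps_a\sim\mathcal N(0,\sigma_a^2I_n)\ \text{ independent of }\X_{-a}.
\]
For $S\subset\Gamma\setminus\{a\}$, let $\widehat\theta_{a,S}$ minimize $\|\X_a-\X\beta\|$ over the vectors $\beta$ that vanish outside $S$. The estimator $\widehat\theta_G$ attached to a graph $G$ has columns $\widehat\theta_{a,\nei_G(a)}$. The selected graph $\widehat G$ minimizes over $\Gh$
\[
\crit(G)=\frac1n\sum_{a=1}^p\|\X_a-\X\widehat\theta_{a,\nei_G(a)}\|^2\left(1+\frac{\pen(d_a(G))}{n-d_a(G)}\right),
\]
and we put $\widetilde\theta=\widehat\theta_{\widehat G}$. The penalty depends on a constant $K>1$ and is given by
\[
\frac{\pen(d)}{n-d}=Kq_d,\qquad
q_d=\frac{1}{n-d-1}\,\mathrm{EDKhi}\left[d+1,\,n-d-1,\,\frac{1}{\binom{p-1}{d}(d+1)^2}\right].
\]
Here $\mathrm{EDKhi}[k,N,\cdot]$ is the inverse of the decreasing function
\[
\mathrm{DKhi}(k,N,x)=\P\left(F_{k+2,N}\ge\frac{x}{k+2}\right)-\frac xk\,\P\left(F_{k,N+2}\ge\frac{(N+2)x}{Nk}\right),\qquad x\ge0,
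\]
and $F_{k,N}$ has the Fisher distribution with parameters $k$ and $N$.

\subsection{Family of candidate graphs}

The family $\Gh$ is non-empty and may depend on the data in any measurable way. Its graphs have degree at most a deterministic integer $D$. For the risk bounds we require
\begin{equation}\label{eq:D}
n\ge9,\qquad 1\le D\le\frac n4\wedge(p-1),\qquad D\log\frac{ep}{D}\le n.
\end{equation}
The assumption of~\cite{GHV} is that $n\ge 9$ and, for some $\gamma<1$,
\begin{equation}\label{eq:Dold}
1\le\max_{G\in\Gh}\deg(G)\le\frac{\gamma n}{2(1.1+\sqrt{\log p})^2}.
\end{equation}
Since $p\ge2$, the denominator exceeds both $4$ and $\log(ep)$. Hence \eqref{eq:Dold} implies \eqref{eq:D}, with $D$ the minimum of $p-1$ and the integer part of the right-hand side.

\section{Theoretical results}\label{sec:res}

\subsection{The oracle inequality}

The risk of an estimator $\widehat\theta$ is $\MSEP(\widehat\theta)=\E\|\Sigma^{1/2}(\widehat\theta-\theta)\|^2$. For the identity matrix this gives $\MSEP(I)=\sum_a\sigma_a^2$. We first take the true graph as a benchmark.

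\begin{prte}\label{prop}
Under Condition~\eqref{eq:D},
\[
\MSEP(\widetilde\theta)\le L(K)\log(p)\left(\MSEP(\widehat\theta_{G_\Sigma})\vee\frac{\MSEP(I)}n\right)+\tr(\Sigma)\left(e^{-n}+L\,\P(G_\Sigma\notin\Gh)\right).
\]
\end{prte}

If $\P(G_\Sigma\notin\Gh)\le\alpha e^{-\beta n^\delta}$, this probability is also at most $\sqrt\alpha\,e^{-\beta n^\delta/2}$, and we recover Proposition~3.1 of~\cite{GHV}. The main theorem takes the best candidate as a benchmark and assumes nothing about $G_\Sigma$.

\begin{thrm}\label{thm:oracle}
For every $K>1$ and every data-driven family $\Gh$ satisfying~\eqref{eq:D},
\[
\MSEP(\widetilde\theta)\le L(K)\log(p)\left(\E\Big[\inf_{G\in\Gh}\MSEP(\widehat\theta_G)\Big]\vee\frac{\MSEP(I)}n\right)+\tr(\Sigma)\,e^{-n}.
\]
\end{thrm}

This contains Theorem~3.2 of~\cite{GHV}. That theorem assumes~\eqref{eq:Dold}, its constant depends on $K$ and $\gamma$, and its residual term has order $n^3\tr(\Sigma)e^{-n(\sqrt\gamma-\gamma)^2/4}$. For fixed families, a degree condition of the form~\eqref{eq:D} already appears in~\cite[Section~3.1]{G08}. We have not optimized $L(K)$, and the value produced by the proof is too large to be of numerical use.

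\subsection{Consistency}

Now $p$ and $\Sigma$ may depend on $n$. The hypotheses of~\cite{GHV} are that, for some $s<1$ and $s'>s$,
\begin{align*}
&\textbf{(H.1)}\quad p\ge n,\\
&\textbf{(H.2)}\quad \deg(G_\Sigma)\le\frac{n^s}{\log p}\wedge\frac n{\log^2p},\\
&\textbf{(H.3)}\quad \min_{a\in\Gamma,\ a'\in\nei_{G_\Sigma}(a)}\theta_{a',a}^2\ \min_{a\ne a'}\frac{\sigma_{a'}^2}{\sigma_a^2}\ge n^{s'-1}.
\end{align*}

\begin{thrm}\label{thm:cons}
Suppose that \textbf{(H.1)}--\textbf{(H.3)} hold, that $K>\frac52\vee\frac5{2(1-s)}$, and that all the graphs of $\Gh$ have degree at most $n/\log^2p$. Then, for $n\ge n_0(K,s,s')$,
\[
\P(\widehat G=G_\Sigma)\ge1-4p^{-1/2}-\P(G_\Sigma\notin\Gh).
\]
\end{thrm}

This contains Theorem~3.3 of~\cite{GHV}, where $K>3$ is also required.

\section{Proofs}\label{sec:proofs}

We use two identities, both immediate from the $\chi^2$ density. If $Y\sim\chi^2_k$ and $V\sim\chi^2_N$ are independent, then for $0<\lambda<1$, $t\ge0$ and any function $g\ge0$,
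\begin{align}
\E\,e^{\lambda(Y-tV)/2}&=(1-\lambda)^{-k/2}(1+\lambda t)^{-N/2},\label{eq:mgf}\\
\E[Vg(V)]&=N\,\E\,g(\chi^2_{N+2}).\label{eq:sb}
\end{align}

\subsection{Proof of Theorem~\ref{thm:oracle}}

A \emph{pair} $(a,S)$ consists of a node $a$ and a set $S\subset\Gamma\setminus\{a\}$ of size $d\le D$. By~\eqref{eq:D}, each node has at most $(ep/D)^D\le e^n$ such sets. Also $p\le e^n$, because $x\log(ep/x)$ increases on $[1,p]$. We write $N=n-d-1$ and note that $N\ge(n/2)\vee(d+2)$.

Let $\Pi^\perp$ be the projection onto the orthogonal complement of the columns of $\X_S$. To each pair we attach
\begin{gather*}
b=\var(X\theta_a|X_S),\qquad v=\var(X_a|X_S)=b+\sigma_a^2,\qquad \ell=\|\Sigma^{1/2}(\widehat\theta_{a,S}-\theta_a)\|^2,\\
A=\|\Pi^\perp\X\theta_a\|^2,\qquad R=\|\Pi^\perp\X_a\|^2.
\end{gather*}
The pair is left implicit. For any such quantity $f$, we denote by $f(G)$ its sum over the $p$ pairs $(a,\nei_G(a))$. Thus $\MSEP(\widehat\theta_G)=\E\,\ell(G)$ and $\MSEP(\widetilde\theta)=\E\,\ell(\widehat G)$. The next two lemmas are proved in Section~\ref{sec:lemmas}.

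\begin{lemma}\label{lem:pen}
Let $0\le d\le D$, and let $U\sim\chi^2_{d+1}$ and $V\sim\chi^2_N$ be independent. Then
\[
\E(U-q_dV)_+=w_d:=\frac1{(d+1)\binom{p-1}d}\qquad\text{and}\qquad 0\le q_d\le L\,\frac{d\log p}n.
\]
\end{lemma}

\begin{lemma}\label{lem:law}
For each pair, $A\sim b\chi^2_{n-d}$, $R\sim v\chi^2_{n-d}$ and $\ell=b+vT$, where $T$ has the law of a ratio $\chi^2_d/\chi^2_{N+2}$ of independent variables ($T=0$ if $d=0$). Moreover,
\[
\E T=d/N,\qquad \E T^2\le1,\qquad \E(T-q_d)_+\le w_d/N.
\]
\end{lemma}

\subsubsection{Two-sided bound on the criterion}

Fix a pair. Given $\X_{-a}$, choose an orthonormal basis $e_1,\dots,e_n$ of $\R^n$ such that $e_1,\dots,e_d$ span the column space of $\X_S$ and $\Pi^\perp\X\theta_a=\sqrt A\,e_{d+1}$. The coordinates $z_i$ of $\eps_a/\sigma_a$ in this basis are independent standard Gaussian variables. Hence $U=\sum_{i\le d+1}z_i^2$ and $V=\sum_{i>d+1}z_i^2$ are as in Lemma~\ref{lem:pen}. We have $R=(\sqrt A+\sigma_az_{d+1})^2+\sigma_a^2V$, so that
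\[
R\ge\sigma_a^2V\qquad\text{and}\qquad R-\|\eps_a\|^2-A=2\sigma_a\sqrt A\,z_{d+1}-\sigma_a^2\sum_{i\le d}z_i^2.
\]
The last quantity equals $C-H$, where
\[
C=(1+Kq_d)R-\|\eps_a\|^2\qquad\text{and}\qquad H=A+Kq_dR.
\]
The inequality $2|xy|\le x^2/t+ty^2$ therefore gives
\begin{equation}\label{eq:basic}
|C-H|\le A/t+t\sigma_a^2U\qquad\text{for all }t\ge1.
\end{equation}
We take $t=\sqrt K$ and use $\sigma_a^2U\le q_dR+\sigma_a^2(U-q_dV)_+$ to obtain
\begin{equation}\label{eq:two}
|C-H|\le\frac H{\sqrt K}+\sqrt K\,\sigma_a^2(U-q_dV)_+.
\end{equation}

All the error terms are collected in a single sum over the pairs,
\[
\Delta=\sum_{(a,S)}\sigma_a^2\big[(U-q_dV)_++n(T-q_d)_+\big].
\]
The two lemmas and $n/N\le2$ give
\begin{equation}\label{eq:Delta}
\E\Delta\le3\sum_{a=1}^p\sigma_a^2\sum_{d=0}^D\frac1{d+1}\le3(1+\log p)\,\MSEP(I).
\end{equation}
Since $C(G)=n\,\crit(G)-\sum_a\|\eps_a\|^2$, the graph $\widehat G$ minimizes $C$ over $\Gh$. Summing~\eqref{eq:two} over the nodes, once for $\widehat G$ and once for $G$, we get
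\begin{equation}\label{eq:H}
(\sqrt K-1)H(\widehat G)\le(\sqrt K+1)H(G)+2K\Delta\qquad\text{for all }G\in\Gh.
\end{equation}

\subsubsection{Bound on $\E[\ell(\widehat G)\1_\B]$}

Set $M=8e^{28}$, and let $\B$ be the event that every pair satisfies
\[
nb/M\le A\le Mnb,\qquad nv/M\le R\le Mnv,\qquad T\le M.
\]
On $\B$, the loss $\ell=b(1+T)+\sigma_a^2T$ of any pair obeys
\[
\ell\le(1+M)b+q_dv+\sigma_a^2(T-q_d)_+\le M(1+M)\frac Hn+\sigma_a^2(T-q_d)_+.
\]
In the other direction, the bound on $q_d$ and the identity $\E\ell=b+vd/N$ show that, on $\B$,
\[
H/n\le M(b+Kq_dv)\le L(K)\log(p)\,\E\ell.
\]
We apply the first bound to $\widehat G$, the second to $G$, and join them by~\eqref{eq:H}. This yields
\begin{equation}\label{eq:good}
\ell(\widehat G)\1_\B\le L(K)\left[\log(p)\inf_{G\in\Gh}\MSEP(\widehat\theta_G)+\frac\Delta n\right].
\end{equation}
This inequality holds almost surely, so the dependence of $\Gh$ on the data plays no role.

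\subsubsection{Bound on $\E[\ell(\widehat G)\1_{\B^c}]$}

Markov's inequality and~\eqref{eq:mgf} with $\lambda=1/2$ give
\begin{gather*}
\P(\chi^2_{n-d}>Mn)\le2^{n/2}e^{-Mn/4},\qquad \P(\chi^2_{n-d}<n/M)\le e^{n/4}(1+M/2)^{-n/4},\\
\P(T>M)\le2^{n/2}(1+M/2)^{-n/4}.
\end{gather*}
Each bound is at most $(8/M)^{n/4}=e^{-7n}$. There are at most $e^{2n}$ pairs, with five inequalities each, so $\P(\B^c)\le5e^{-5n}$. We now bound $\ell(\widehat G)$ by the sum of the losses of all pairs. Since $\ell\le\Sigma_{a,a}(1+T)$ and $\E(1+T)^2\le4$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:bad}
\E[\ell(\widehat G)\1_{\B^c}]\le2e^n\,\tr(\Sigma)\sqrt{5e^{-5n}}\le\tr(\Sigma)\,e^{-n}.
\end{equation}

\subsubsection{Conclusion}

Take expectations in~\eqref{eq:good}, use~\eqref{eq:Delta}, and add~\eqref{eq:bad}. \qed

\subsection{Proof of Proposition~\ref{prop}}

On $\B\cap\{G_\Sigma\in\Gh\}$, the infimum in~\eqref{eq:good} is at most $\MSEP(\widehat\theta_{G_\Sigma})$. On the rest of $\B$, the bound $T\le M$ gives $\ell(\widehat G)\le(1+M)\tr(\Sigma)$. We conclude with~\eqref{eq:Delta} and~\eqref{eq:bad}. \qed

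\subsection{Proof of Theorem~\ref{thm:cons}}

Let $D=\lfloor n/\log^2p\rfloor$. If $D=0$, both $\widehat G$ and $G_\Sigma$ are empty, so we assume $D\ge1$. Below, ``$n$ large'' refers to a threshold depending only on $K$, $s$ and $s'$. By \textbf{(H.1)}, for $n$ large Condition~\eqref{eq:D} holds and $D\le p/2$. Lemma~\ref{lem:pen} then gives $q_d\le L/\log p$ for all $d\le D$. We also need a lower bound, proved in Section~\ref{sec:lemmas}.

\begin{lemma}\label{lem:inc}
For $1\le d\le D\wedge(p/2)$, we have $q_d-q_{d-1}\ge\frac2n\log\frac p{2d}$.
\end{lemma}

Fix $\rho,\kappa,\lambda$, depending only on $K$ and $s$, such that $\frac52\vee\frac5{2(1-s)}<\rho<\lambda\kappa<\kappa<K$. Consider integers $0\le k\le p^s\wedge D$ and $1\le j\le D-k$. Let $Y$ and $Y'$ be independent $\chi^2$ variables with at most $j+1$ and at least $n-D-1$ degrees of freedom respectively. By~\eqref{eq:mgf},
\begin{equation}\label{eq:m}
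\P\big(Y\ge\kappa(q_{k+j}-q_k)Y'\big)\le m_{k,j}:=(1-\lambda)^{-j}\big[1+\lambda\kappa(q_{k+j}-q_k)\big]^{-(n-D-1)/2}.
\end{equation}
Both $q_D$ and $D/n$ are at most $L/\log n$. So for $n$ large the last factor is at most $e^{-\rho n(q_{k+j}-q_k)/2}$. Lemma~\ref{lem:inc} then gives $\binom pjm_{k,j}\le f_1\cdots f_j$, where
\[
f_i=\frac p{(1-\lambda)i}\left(\frac{2(k+i)}p\right)^\rho\le\frac{4^\rho}{1-\lambda}\left[p^{1-\rho(1-s)}+\Big(\frac ip\Big)^{\rho-1}\right].
\]
For $n$ large, the choice of $\rho$ ensures $f_1\le p^{-3/2}/2$. It also ensures $f_i\le1/2$ for all $i\le D$, because $i/p\le1/\log^2p$. Hence
\begin{equation}\label{eq:sum}
\sum_{j=1}^{D-k}\binom pjm_{k,j}\le p^{-3/2}.
\end{equation}

Now fix a node $a$, and let $S^*=\nei_{G_\Sigma}(a)$ and $k=|S^*|$. By \textbf{(H.1)} and \textbf{(H.2)}, $k\le p^s\wedge D$ (if $s<0$, then $k=0$). We display the set $S$ as a subscript, and show that with high probability $C_S>C_{S^*}$ for all $S\ne S^*$.

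\subsubsection{Sets that strictly contain $S^*$}

Let $S\supset S^*$ have size $k+j$. Both $R_S$ and $R_{S^*}$ are squared norms of projections of $\eps_a$, onto nested spaces. Thus $R_S=\sigma_a^2Y'$ and $R_{S^*}=\sigma_a^2(Y+Y')$, with independent $Y\sim\chi^2_j$ and $Y'\sim\chi^2_{n-k-j}$. The event $C_S\le C_{S^*}$ reads
\[
(1+Kq_k)Y\ge K(q_{k+j}-q_k)Y'.
\]
For $n$ large, $K/(1+Kq_k)\ge\kappa$. By~\eqref{eq:m} and~\eqref{eq:sum}, the probability that this event occurs for some $S\supsetneq S^*$ is at most $p^{-3/2}$.

\subsubsection{Sets that do not contain $S^*$}

Such sets exist only if $k\ge1$, and then $\log p\le k\log p\le n^s$. Outside an event of probability at most $2p^{-3/2}$, we have
\begin{equation}\label{eq:UV}
U_S-\kappa q_{|S|}V_S\le8\log p\qquad\text{for all }S.
\end{equation}
For non-empty sets this follows from~\eqref{eq:m} and~\eqref{eq:sum} with $0$ in place of $k$, since $q_0=0$. For the empty set it follows from $\P(\chi^2_1>8\log p)\le\sqrt2\,p^{-2}$.

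Let $a'\in S^*\setminus S$. Conditioning on more variables decreases the variance, so \textbf{(H.3)} gives
\[
b_S\ge\var(X\theta_a|X_{-a'})=\theta_{a',a}^2\sigma_{a'}^2\ge n^{s'-1}\sigma_a^2.
\]
Assume that $\B$ and~\eqref{eq:UV} hold. From~\eqref{eq:basic} with $t=K/\kappa$ and from $R_S\ge\sigma_a^2V_S$, we get
\[
C_S\ge\Big(1-\frac\kappa K\Big)A_S-\frac K\kappa\sigma_a^2\big(U_S-\kappa q_{|S|}V_S\big)\ge\sigma_a^2\left[\Big(1-\frac\kappa K\Big)\frac{n^{s'}}M-\frac{8K}\kappa n^s\right].
\]
On the other hand, $R_{S^*}\le\|\eps_a\|^2$ and $v_{S^*}=\sigma_a^2$, so
\[
C_{S^*}\le Kq_kR_{S^*}\le KMnq_k\sigma_a^2\le L(K)\,n^s\sigma_a^2.
\]
Since $s'>s$, we have $C_S>C_{S^*}$ for $n$ large.

\subsubsection{Conclusion}

We sum the exceptional probabilities over the nodes and add $\P(\B^c)\le5p^{-5}\le p^{-1/2}$. With probability at least $1-4p^{-1/2}$, the graph $G_\Sigma$ is then the unique minimizer of the criterion among all graphs of degree at most $D$. In that case it is selected whenever it belongs to $\Gh$. \qed

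\subsection{Lemmas}\label{sec:lemmas}

\subsubsection{Proof of Lemma~\ref{lem:pen}}

Write $(U-xV/N)_+=(U-xV/N)\1_{U\ge xV/N}$ and apply~\eqref{eq:sb} to each of the two terms. This gives $\E(U-xV/N)_+=(d+1)\,\mathrm{DKhi}(d+1,N,x)$, and the first claim is the case $x=Nq_d$. In particular $q_0=0$, since $w_0=1=\E\chi^2_1$.

Let $d\ge1$. From $x_+\le2e^{x/4}$ and~\eqref{eq:mgf} we get $w_d\le4^d(1+q_d/2)^{-n/4}$. As $1/w_d\le(2ep/d)^d$,
\[
(1+q_d/2)^{n/4}\le(8ep/d)^d\le(ep/d)^{4d}.
\]
The number $y=\frac dn\log\frac{ep}d$ is at most $1$ by~\eqref{eq:D}. Hence $q_d\le2(e^{16y}-1)\le2e^{16}y\le Ld\log(p)/n$. \qed

\subsubsection{Proof of Lemma~\ref{lem:law}}

Write $\E[X_a|X_S]=X_S\beta$. The vectors $\X\theta_a-\X_S\beta$ and $\xi=\X_a-\X_S\beta$ are independent of $\X_S$, with laws $\mathcal N(0,bI_n)$ and $\mathcal N(0,vI_n)$. Applying $\Pi^\perp$ to them gives the laws of $A$ and $R$.

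If $d=0$, then $\ell=b$. Otherwise let $Z=\X_S\Sigma_{S,S}^{-1/2}$, an $n\times d$ matrix with independent standard Gaussian entries. By Pythagoras' theorem,
\[
\ell=b+\|(Z^\top Z)^{-1}Z^\top\xi\|^2.
\]
Given $Z$, the vector inside the norm is $\mathcal N(0,v(Z^\top Z)^{-1})$. So $T=(\ell-b)/v$ has the law of $\zeta^\top(Z^\top Z)^{-1}\zeta$, with $\zeta\sim\mathcal N(0,I_d)$ independent of $Z$. By rotation invariance of $Z$, this is the law of $\|\zeta\|^2[(Z^\top Z)^{-1}]_{1,1}$. The reciprocal of the last factor is the squared distance from the first column of $Z$ to the span of the others. It is therefore $\chi^2$ with $n-d+1=N+2$ degrees of freedom.

Now let $Y\sim\chi^2_d$ and $V\sim\chi^2_N$ be independent. Conditionally on $Y$, we apply~\eqref{eq:sb} with $g(x)=(Y/x-q)_+$ and find
\[
\E(T-q)_+=\frac1N\,\E(Y-qV)_+\qquad\text{for all }q\ge0.
\]
For $q=0$ this equals $d/N$. For $q=q_d$ it is at most $w_d/N$, because $\chi^2_d$ is stochastically smaller than $\chi^2_{d+1}$. Finally, \eqref{eq:sb} gives $\E T^2=d(d+2)/[N(N-2)]\le1$. \qed

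\subsubsection{Proof of Lemma~\ref{lem:inc}}

Let $\varphi(q)=\E(U-qV)_+$, with $U$ and $V$ as in Lemma~\ref{lem:pen}. This function is strictly decreasing. Moving one degree of freedom from $U$ to $V$ lowers it, so $\varphi(q_{d-1})\ge w_{d-1}$. Thus
\[
\frac{\varphi(q_{d-1})}{\varphi(q_d)}\ge\frac{w_{d-1}}{w_d}=\frac{(d+1)(p-d)}{d^2}\ge\frac p{2d}\ge1,
\]
and in particular $q_d\ge q_{d-1}$. The change of variables $x=U-qV$, $y=(1+q)V$ gives
\[
(1+q)^{N/2}\varphi(q)=c\int_0^\infty\!\!\int_0^\infty x\Big(x+\frac{qy}{1+q}\Big)^{(d-1)/2}y^{N/2-1}e^{-(x+y)/2}\,dx\,dy,
\]
where $c>0$ does not depend on $q$. Since $d\ge1$, the right-hand side is non-decreasing in $q$. Therefore
\[
\frac p{2d}\le\frac{\varphi(q_{d-1})}{\varphi(q_d)}\le\left(\frac{1+q_d}{1+q_{d-1}}\right)^{N/2}\le e^{n(q_d-q_{d-1})/2},
\]
and the lemma follows by taking logarithms. \qed

\begin{thebibliography}{9}

\bibitem{AM} S.~Arlot and P.~Massart. Data-driven calibration of penalties for least-squares regression. \emph{J. Mach. Learn. Res.} 10 (2009), 245--279.

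\bibitem{BGH09} Y.~Baraud, C.~Giraud and S.~Huet. Gaussian model selection with an unknown variance. \emph{Ann. Statist.} 37 (2009), 630--672.

\bibitem{BGH14} Y.~Baraud, C.~Giraud and S.~Huet. Estimator selection in the Gaussian setting. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 50 (2014). arXiv:1007.2096.

\bibitem{BF} L.~Breiman and D.~Freedman. How many variables should be entered in a regression equation? \emph{J. Amer. Statist. Assoc.} 78 (1983), 131--136.

\bibitem{G08} C.~Giraud. Estimation of Gaussian graphs by model selection. \emph{Electron. J. Stat.} 2 (2008), 542--563.

\bibitem{GHV} C.~Giraud, S.~Huet and N.~Verzelen. Graph selection with GGMselect. \emph{Stat. Appl. Genet. Mol. Biol.} 11 (2012). Statement numbers refer to arXiv:0907.0619.

\bibitem{Leeb} H.~Leeb. Evaluation and selection of models for out-of-sample prediction when the sample size is small relative to the complexity of the data-generating process. \emph{Bernoulli} 14 (2008), 661--690.

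\bibitem{V10} N.~Verzelen. High-dimensional Gaussian model selection on a Gaussian design. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 46 (2010). arXiv:0808.2152.

\end{thebibliography}

\end{document}
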